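# The Gap of the Binarized LP-relaxation with Many Label Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise energy with $K\ge3$ labels has a standard linear programming relaxation, LP-1 [16]. Shekhovtsov et al. [13] study a weaker relaxation, LP-2, which encodes labels by threshold bits and is solved by one max-flow. They identify it with a decomposition into a submodular and a supermodular part, and they point out that it depends on the order of the labels. A natural improvement is to split the energy into many parts, apply LP-2 to each part under its own label orders, and optimize over the splitting.

We determine how close this comes to LP-1. The orders may vary between nodes and may be chosen with full knowledge of the instance. The gap to LP-1 is measured relative to the sum of the ranges of the pairwise terms. Suppose that at most $m$ orders are used at each node. We prove: a) for $m\le K/3$ the worst-case gap is $\Theta(K^2/m^2)$; b) for Potts energies and $m\le K/3$ it is $\Theta(1+K/m^2)$; c) in both cases it vanishes exactly when $m\ge K/2$. For $m\le cK/\ln K$, where $c$ is a small absolute constant, the lower bound in a) holds already for a single edge with random 0-1 costs.

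Finally, we count parts instead of orders. With $M\le cK^2$ parts the worst-case gap is of order $K^2/M$, up to a factor $\ln(K^2/M)$. Thus $\Theta(K^2)$ max-flow subproblems are necessary and sufficient for a decomposition of this kind to have a bounded gap on all graphs.

## 1 Introduction

**Outline.** Sect. 2 recalls the two relaxations and writes LP-2 in terms of pairwise marginals that may be negative. Sect. 3 defines decompositions over several label orders and relates them to earlier work. Sect. 4 gives upper bounds using explicit orders. Sect. 5 contains a lemma on dyadic intervals. The Potts model is treated in Sect. 6 (Theorem 1) and general energies in Sect. 7 (Theorems 2 and 3). Sect. 8 bounds the number of subproblems (Theorem 4).

### Notation

For a vector $v$, a matrix $X$ and sets of labels $A,B$ we write
$$v(A)=\sum_{a\in A}v(a),\qquad X(A\times B)=\sum_{a\in A,\,b\in B}X(a,b).$$
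The indicator vector of $A$ is $\mathbf 1_A$, and $J$ is the $K\times K$ matrix of ones. The value $\delta_{\{R\}}$ is 1 if $R$ holds and 0 otherwise.

For both vectors and matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise Euclidean product and norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. The letter $c$ denotes a positive absolute constant, which may differ between statements. The constants in $\Theta(\cdot)$ are absolute as well.

## 2 Energy Minimization and Its Relaxations

Let $\mathcal L=\{1,\dots,K\}$ with $K\ge 3$, and let $G=(\mathcal V,\mathcal E)$ be a simple graph whose edges have fixed directions. Real potentials $\theta$ define the energy
$$E(\mathrm x|\theta)=\sum_{s\in\mathcal V}\theta_s(x_s)+\sum_{st\in\mathcal E}\theta_{st}(x_s,x_t),\qquad \mathrm x\in\mathcal L^{\mathcal V}.$$
It is a *Potts* energy if $\theta_{st}(a,b)=\lambda_{st}\delta_{\{a\ne b\}}$ with $\lambda_{st}\ge0$; the univariate terms are arbitrary. We measure the strength of the interactions by
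$$\operatorname{osc}(\theta)=\sum_{st\in\mathcal E}(\max\theta_{st}-\min\theta_{st}).$$

A *signed labeling* $\mu$ consists of a probability vector $\mu_s$ for each node and a real matrix $\mu_{st}$ for each edge, with row sums $\mu_s$ and column sums $\mu_t$.

**LP-1** minimizes $\langle\mu,\theta\rangle$ over the signed labelings with all $\mu_{st}\ge0$. Its value $LB(\theta)$ is a lower bound on the energy and is exact on trees [16]. Clearly $LB(\theta)\ge0$ when $\theta\ge0$.

**LP-2** requires an *ordering* $\sigma$, that is, a linear order $\sigma_s$ of $\mathcal L$ at each node. It applies roof duality [5] to the threshold encoding [6, 11] of the labels. We denote its value by $LB_\sigma(\theta)$.

A *segment* of an order is an initial or a final part of it, possibly empty or all of $\mathcal L$. A *corner rectangle* of the edge $st$ is a product of a segment of $\sigma_s$ and a segment of $\sigma_t$. Let $\Lambda_\sigma$ be the set of signed labelings such that
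$$\mu_{st}(A\times B)\ge0\quad\text{for each edge $st$ and each of its corner rectangles }A\times B.\tag{1}$$
The following restates [13, Sect. 8].

**Statement 1.** The set $\Lambda_\sigma$ is a polytope, and $LB_\sigma(\theta)=\min_{\mu\in\Lambda_\sigma}\langle\mu,\theta\rangle$.

*Proof.* Rename the labels so that all orders are natural. LP-2 has variables $\nu_u$ and $\nu_{uv}$, where $u=(s,i)$, $v=(t,j)$, $st\in\mathcal E$ and $2\le i,j\le K$. Its constraints are
$$1\ge\nu_{(s,2)}\ge\dots\ge\nu_{(s,K)}\ge0,$$
$$\nu_{uv}\ge0,\qquad \nu_u-\nu_{uv}\ge0,\qquad \nu_v-\nu_{uv}\ge0,\qquad 1-\nu_u-\nu_v+\nu_{uv}\ge0 .$$
Put $\nu_u=\mu_s(\{i,\dots,K\})$ and $\nu_{uv}=\mu_{st}(\{i,\dots,K\}\times\{j,\dots,K\})$. This is an affine bijection from the solutions of the normalization and marginalization equations onto all vectors $\nu$; its inverse takes differences. It preserves the objective by [13, Statement 11], whose proof does not use nonnegativity. The first line of constraints becomes $\mu_s\ge0$, and the second becomes (1). □

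For example, let $K=3$ with the natural orders. The matrix
$$\mu_{st}=\frac12\begin{pmatrix}1&-1&1\\-1&2&-1\\1&-1&1\end{pmatrix}$$
satisfies (1) and has Potts cost $-1$. So LP-2 can be negative for a nonnegative energy.

## 3 Decomposition over Label Orders

Let $\Sigma=\{\sigma^1,\dots,\sigma^M\}$ be a family of orderings. Its *size* is $M$. Its *width* is the largest number of distinct orders that it uses at one node. Define
$$LB_\Sigma(\theta)=\max\Big\{\sum_{k=1}^M LB_{\sigma^k}(\theta^k)\ \Big|\ \theta^1+\dots+\theta^M=\theta\Big\}.\tag{2}$$
Each summand is computed by one max-flow. A corner rectangle of $\Sigma$ is a corner rectangle of one of its members.

**Statement 2.** Let $\Lambda_\Sigma=\bigcap_k\Lambda_{\sigma^k}$. Then $LB_\Sigma(\theta)=\min_{\mu\in\Lambda_\Sigma}\langle\mu,\theta\rangle$. In particular, $LB_\Sigma\le LB$, and enlarging $\Sigma$ does not decrease $LB_\Sigma$.

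*Proof.* Minimize $\langle\mu^1,\theta\rangle$ over $\mu^k\in\Lambda_{\sigma^k}$ subject to $\mu^k=\mu^1$ for $k\ge2$. This linear program is feasible and bounded. Dualizing the equations with multipliers $\theta^2,\dots,\theta^M$ gives (2). The last two claims follow by inclusion of feasible sets. □

The bound (2) is at least as strong as trying the $M$ orderings separately. It is also at least as strong as any decomposition in which each pairwise term of $\theta^k$ is submodular or supermodular under $\sigma^k$ and each part is bounded by LP-1. This is because the two relaxations coincide on such parts [13, Theorem 1].

Decompositions into submodular and supermodular parts were proposed in [12]. Their equivalence to the case $M=1$ is [13, Theorem 3], and the dependence on the order is raised in [13, Sect. 5.1]. Partial optimality from LP-2 is developed in [7], and optimal submodular relaxations for a fixed order are constructed in [17]. An ordering that makes the entire energy submodular can be found when one exists [10]. For associative energies, including Potts, one binary subproblem per label attains LP-1 [8]; Statement 3 below rests on the same idea of isolating single labels. We know of no earlier lower bound on the gap in terms of the number of orders.

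The quantity we study is
$$\gamma(K,m)=\sup_{G,\theta}\ \min_{\Sigma\text{ of width}\le m}\ \frac{LB(\theta)-LB_\Sigma(\theta)}{\operatorname{osc}(\theta)},\tag{3}$$
where the supremum is over instances with $\operatorname{osc}(\theta)>0$. Note that $\Sigma$ is chosen after the instance. We write $\gamma_{\rm Potts}(K,m)$ when only Potts energies are allowed. We write $\beta(K,M)$ for (3) with the minimum taken over families of size at most $M$.

## 4 Upper Bounds

The orders in this section do not depend on the potentials.

**Statement 3.** If $m\ge K/2$, then $\gamma(K,m)=0$. If $M\ge K(K-1)/2$, then $\beta(K,M)=0$.

*Proof.* It suffices to make every cell $\{a\}\times\{b\}$ a corner rectangle. For the first claim, take a set $O$ of $\lceil K/2\rceil$ orders in which every label occurs as an end, and put $\Sigma=O^{\mathcal V}$. For the second, take for each pair of labels an order with these two ends, and use it at all nodes. □

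In the rest of this section, initial and final parts of a set of labels refer to the natural order.

**Lemma 1.** (a) If $\mu$ minimizes $\langle\mu,\theta\rangle$ over $\Lambda_\Sigma$, then
$$LB(\theta)-LB_\Sigma(\theta)\le\sum_{st}\langle\mu_s\mu_t^{\mathsf T}-\mu_{st},\theta_{st}\rangle\le\tfrac12\big(1+\max_{st}\|\mu_{st}\|_1\big)\operatorname{osc}(\theta).$$

(b) Let $P,Q\subseteq\mathcal L$. If $0\le X(A\times B)\le p$ for all initial parts $A$ of $P$ and $B$ of $Q$, then $|X(a,b)|\le2p$ on $P\times Q$.

*Proof.* (a) Replacing each $\mu_{st}$ by $\mu_s\mu_t^{\mathsf T}$ gives a feasible point of LP-1, which proves the first inequality. The entries of $\mu_s\mu_t^{\mathsf T}-\mu_{st}$ sum to zero. We may therefore subtract from $\theta_{st}$ the midpoint of its range, which proves the second.

(b) Each entry is a sum of two of the given numbers minus two others. □

**Statement 4.** For $m\le K$ and $M\le K^2$,
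$$\gamma(K,m)\le\frac{5K^2}{m^2},\qquad \gamma_{\rm Potts}(K,m)\le2+\frac{18K}{m^2},\qquad \beta(K,M)\le\frac{65K^2}{M}.$$

*Proof.* To a partition of $\mathcal L$ into blocks $P_1,\dots,P_r$ we associate $r$ orders. The $i$-th begins with $P_i$ and ends with $P_{i+1}$, both naturally ordered, with indices taken modulo $r$. For $r=1$ we take the natural order. Every initial or final part of a block is then a segment of an associated order.

Let $O$ consist of the orders associated with one or more partitions, let $\Sigma=O^{\mathcal V}$, and let $\mu\in\Lambda_\Sigma$. For blocks $P,Q$, initial parts $A\subseteq P$ and $B\subseteq Q$ split $P\times Q$ into four corner rectangles. Hence $0\le\mu_{st}(A\times B)\le\mu_{st}(P\times Q)$, and Lemma 1(b) gives
$$|\mu_{st}(a,b)|\le2\mu_{st}(P\times Q),\qquad (a,b)\in P\times Q.\tag{4}$$

*General energies.* Take one partition into $m$ blocks of size at most $n=\lceil K/m\rceil\le2K/m$. The numbers $\mu_{st}(P\times Q)$ sum to 1, so (4) gives $\|\mu_{st}\|_1\le2n^2$. By Lemma 1(a), $\gamma\le n^2+\frac12\le5K^2/m^2$.

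*Potts energies.* Put $r=\max(1,\lfloor m/2\rfloor)\ge m/3$, and distribute the labels as evenly as possible over the cells of an $r\times r$ array. Its nonempty rows and its nonempty columns give two partitions, with at most $m$ associated orders in total. Apply (4) to rows $P$ and columns $Q$:
$$\operatorname{tr}\mu_{st}\le\sum_{P,Q}2|P\cap Q|\,\mu_{st}(P\times Q)\le2\lceil K/r^2\rceil\le 2+18K/m^2 .$$
The term of $st$ in Lemma 1(a) is at most $\lambda_{st}\operatorname{tr}\mu_{st}$, which proves the claim.

*Size $M$.* Put $r=\max(1,\lfloor\sqrt{M/2}\rfloor)$ and take $r$ blocks of size at most $n=\lceil K/r\rceil$. Then $n^2\le32K^2/M$. If $r=1$, use the natural order. Otherwise take four orders for each unordered pair of blocks $\{P,Q\}$: put $P$ first and $Q$ last, each either ascending or descending. Use each order at all nodes. This gives at most $M$ orderings.

Inequality (4) holds as before for $P\ne Q$, and all numbers $\mu_{st}(P\times Q)$ are nonnegative. If $A,B$ are initial parts of the same block $P$, then $A\times B$ and $A\times(\mathcal L\setminus B)$ are corner rectangles. So $0\le\mu_{st}(A\times B)\le\mu_s(P)$, and the entries on $P\times P$ have absolute value at most $2\mu_s(P)$. Thus $\|\mu_{st}\|_1\le4n^2$ and $\beta\le2n^2+\frac12\le65K^2/M$. □

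## 5 Dyadic Intervals of an Order

For the lower bounds we perturb the uniform matrix $J/K^2$. A corner rectangle $A\times B$ tolerates a perturbation of $|A||B|/K^2$, so short segments are the main obstacle. Following a standard device in the discrepancy of permutations [15], we cut segments into dyadic intervals. We weight the intervals to reflect the varying tolerance.

A *chain* is an order read from one of its two ends. Thus $m$ orders give $2m$ chains, and each segment is a prefix of one of them. A *dyadic interval* $I$ of a chain is the set of labels in positions $(p-1)\ell+1,\dots,p\ell$, where $\ell\in\{1,2,4,\dots\}$, $p\ge1$ and $p\ell\le K$. Its *weight* is
$$w(I)=p\,\ell^{1/4}\ge1 .$$
Intervals of different chains are counted separately, even if they coincide as sets.

**Lemma 2.** In any chain:

(a) for every $x>0$, at most $7x$ dyadic intervals have weight at most $x$;

(b) every prefix $A$ is a disjoint union of dyadic intervals with $\sum_I w(I)\sqrt{|I|}\le7|A|$.

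*Proof.* The sum of $\ell^{-1/4}$ over the powers of two is $(1-2^{-1/4})^{-1}<7$. At most $x\ell^{-1/4}$ intervals of length $\ell$ have weight at most $x$, which gives (a).

The binary expansion of $|A|$ splits $A$ into dyadic intervals of distinct lengths. Each has $p\ell\le|A|$, so $w(I)\sqrt\ell=p\ell^{3/4}\le|A|\ell^{-1/4}$. This gives (b). □

## 6 Potts Model

We use two instances. The first works for few orders, and the second for any number below $K/2$.

**Statement 5.** Let $G$ be a single edge $st$, with zero univariate terms and $\theta_{st}(a,b)=\delta_{\{a\ne b\}}$. Then $LB(\theta)=0$, and every family $\Sigma$ of width at most $m$ satisfies
$$LB_\Sigma(\theta)\le1-10^{-6}K/m^2 .$$

*Proof.* The first claim is clear. Put $T=K/(56m)$. The two nodes have at most $4m$ chains. By Lemma 2(a), these contain at most $K/2$ dyadic intervals of weight at most $T$. Let $R$ be the orthogonal projection onto the vectors orthogonal to $\mathbf 1_{\mathcal L}$ and to the indicators of these intervals. Then $\operatorname{tr}R\ge K/2-1\ge K/6$.

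Split a segment $A$ at either node as in Lemma 2(b). Only the intervals of weight above $T$ survive the projection, so
$$\|R\mathbf 1_A\|\le\sum_{I:\,w(I)>T}\sqrt{|I|}\le7|A|/T .$$
With $H=(T/7)^2$, every corner rectangle therefore satisfies
$$|R(A\times B)|=|\langle R\mathbf 1_A,R\mathbf 1_B\rangle|\le|A||B|/H .$$
The matrix $\mu_{st}=(J+HR)/K^2$ has uniform marginals and satisfies (1) for all of $\Sigma$. Its cost is
$$1-\operatorname{tr}\mu_{st}\le1-\frac{H}{6K}=1-\frac{K}{6\cdot392^2\,m^2}.\qquad\square$$

**Statement 6.** Let $m<K/2$ and $\alpha=1-2m/K$. There is a Potts energy on a star with $\operatorname{osc}(\theta)=1$ such that every family $\Sigma$ of width at most $m$ satisfies
$$LB(\theta)-LB_\Sigma(\theta)\ge\alpha^2/768 .$$

*Proof.* Put $\varepsilon=\alpha/96$. Choose a label $b$ uniformly, and put every other label into a set $S$ independently with probability $\varepsilon$. The star has a center $s$, with $\theta_s=0$, and one leaf $t$ for each outcome $(b,S)$. If that outcome has probability $\lambda$, put
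$$\lambda_{st}=\lambda,\qquad \theta_t(a)=\begin{cases}0,&a=b,\\ \lambda/2,&a\in S,\\ \lambda,&\text{otherwise.}\end{cases}$$

*The value of LP-1.* When $x_s=a$, the least contribution of the leaf and its edge is $\theta_t(a)$. By symmetry $\sum_t\theta_t(a)$ does not depend on $a$, so it equals its average over $a$. Since the graph is a tree,
$$LB(\theta)=1-\big(1+\tfrac12\mathbb E|S|\big)/K .\tag{5}$$

*A signed labeling.* Fix $\Sigma$. Let $S^-$ consist of those $a\in S$ for which, in every chain at the center, at most half of the prefix ending at $a$ belongs to $S$. Put
$$\omega=(\mathbf 1_{\mathcal L\setminus S}-\mathbf 1_{S^-})/K .$$
Then $\omega(A)\ge0$ for every prefix $A$ of a chain at the center. This is clear if $A$ avoids $S^-$. Otherwise, let $A'$ be the prefix ending at the last element of $A\cap S^-$. We have
$$|A\cap S^-|\le|A'\cap S|\le|A'\setminus S|\le|A\setminus S| .$$

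Let $\mu_s$ be uniform, and for the leaf of $(b,S)$ put
$$\mu_{st}=\omega\mathbf 1_{\{b\}}^{\mathsf T}+\operatorname{diag}(\mu_s-\omega).$$
The row sums are $\mu_s$. The vector $\mu_s-\omega$ is nonnegative and supported on $S$. Hence every column has a nonnegative sum over every segment at the center, including $\mathcal L$. Taking the column sums as $\mu_t$, we obtain $\mu\in\Lambda_\Sigma$, whatever the orders at the leaves.

The leaf and its edge contribute $\lambda$ times
$$\frac{K-1-|S|-|S^-|}{K}+\frac{|S|+|S^-|}{2K}=1-\frac{1+|S|/2}{K}-\frac{|S^-|}{2K}.$$
By (5), the gap is at least $\mathbb E|S^-|/(2K)$.

*The size of $S^-$.* At least $\alpha K$ labels are first in no chain at the center, and each belongs to $S$ with probability at least $\varepsilon/2$. If such a label lies in $S\setminus S^-$, it ends a prefix of length $j\ge2$ that has more than half of its elements in $S$. In one chain, the expected number of these prefixes is at most
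$$\sum_{j\ge2}2^j\varepsilon^{\lfloor j/2\rfloor+1}=\frac{12\varepsilon^2}{1-4\varepsilon}\le24\varepsilon^2 .$$
There are fewer than $K$ chains, so
$$\mathbb E|S^-|\ge\alpha K\varepsilon/2-24K\varepsilon^2=\alpha^2K/384.\qquad\square$$

**Theorem 1.** *For $1\le m\le K/3$ we have $\gamma_{\rm Potts}(K,m)=\Theta(1+K/m^2)$. Moreover, $\gamma_{\rm Potts}(K,m)=0$ if and only if $m\ge K/2$.*

*Proof.* For $m\le K/3$, Statements 5 and 6 give
$$\gamma_{\rm Potts}(K,m)\ge\max\big(10^{-6}K/m^2-1,\ 1/6912\big)\ge c\,(1+K/m^2).$$
Statement 4 gives the upper bound. The second claim follows from Statements 3 and 6. □

## 7 Random Interactions

The perturbation in Statement 5 gains only on the $K$ diagonal cells. To gain on a constant fraction of all $K^2$ cells, we show that the feasible perturbations come close to a typical Gaussian matrix. The use of Gaussian measures of slabs in discrepancy theory is due to Gluskin [4] and Giannopoulos [3]. Taking the nearest feasible point to a Gaussian vector follows Rothvoss [9].

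We use two known inequalities.

- *Šidák's inequality* [14]. For centered jointly Gaussian variables $\xi_j$ and numbers $\rho_j>0$, we have $\Pr(|\xi_j|\le\rho_j\ \forall j)\ge\prod_j\Pr(|\xi_j|\le\rho_j)$.
- *Gaussian concentration* [2, Theorem 5.6]. Let $g$ be a standard Gaussian vector, let $f$ be $\kappa$-Lipschitz, and let $z\ge0$. Each of the events $f(g)\ge\mathbb Ef+z$ and $f(g)\le\mathbb Ef-z$ has probability at most $e^{-z^2/(2\kappa^2)}$.

**Lemma 3.** Let $W$ be a subspace of codimension at most $d$. Let $v_j$ be finitely many unit vectors, let $\rho_j\ge1$, and put $\mathcal C=\{X\in W\mid|\langle v_j,X\rangle|\le\rho_j\ \forall j\}$. A standard Gaussian vector $g$ of the whole space satisfies
$$\mathbb E\operatorname{dist}(g,\mathcal C)\le\sqrt d+2\Big(\sum_j\rho_j^{-2}\Big)^{1/2}.$$

*Proof.* Let $g'$ be the projection of $g$ onto $W$, so that $\mathbb E\|g-g'\|\le\sqrt d$. Each $\langle v_j,g'\rangle$ is a centered Gaussian of variance at most 1. Its absolute value exceeds $\rho_j$ with probability at most $\min(\frac12,\rho_j^{-2})$. Since $1-y\ge e^{-2y}$ on $[0,\frac12]$, Šidák's inequality gives
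$$\Pr(g'\in\mathcal C)\ge\exp\Big(-2\sum_j\rho_j^{-2}\Big).$$
The function $f(g)=\operatorname{dist}(g',\mathcal C)$ is 1-Lipschitz, so the same probability is at most $\exp(-(\mathbb Ef)^2/2)$. Hence $\mathbb Ef\le2(\sum_j\rho_j^{-2})^{1/2}$, and the triangle inequality completes the proof. □

Call a closed set $\mathcal C$ of $K\times K$ matrices *$H$-admissible* for a family $\Sigma$ and an edge $st$ if:

1. every $X\in\mathcal C$ has zero row and column sums;
2. every $X\in\mathcal C$ satisfies $|X(A\times B)|\le|A||B|/H$ on all corner rectangles of $\Sigma$ at $st$;
3. $\mathbb E\operatorname{dist}(g,\mathcal C)\le K/5$ for a standard Gaussian matrix $g$.

The *random energy* on $G$ has zero univariate terms and independent uniform entries $\theta_{st}(a,b)\in\{0,1\}$. It always satisfies $LB(\theta)\ge0$ and $\operatorname{osc}(\theta)\le|\mathcal E|$. Put $N=K^2|\mathcal E|$.

**Lemma 4.** Let $H\ge10$, and let $\mathcal F$ be a collection of at most $e^{N/400}$ families. Suppose that each of them has an $H$-admissible set at every edge. Then, with probability at least $1-2e^{-N/400}$, the random energy satisfies
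$$LB_\Sigma(\theta)\le-H|\mathcal E|/10\qquad\text{for all }\Sigma\in\mathcal F.$$

*Proof.* Generate the energy from independent standard Gaussian matrices as $\theta_{st}=\frac12(J+\operatorname{sign}g_{st})$.

For a fixed family with admissible sets $\mathcal C_{st}$, the function $\sum_{st}\operatorname{dist}(g_{st},\mathcal C_{st})$ is $\sqrt{|\mathcal E|}$-Lipschitz and has mean at most $0.2K|\mathcal E|$. It exceeds $0.3K|\mathcal E|$ with probability at most $e^{-N/200}$. So this happens for some family in $\mathcal F$ with probability at most $e^{-N/400}$.

The function $\sum_{st}\|g_{st}\|_1$ is $\sqrt N$-Lipschitz and has mean $\sqrt{2/\pi}\,N>0.79N$. It falls below $0.7N$ with probability at most $e^{-N/400}$.

Suppose that neither event occurs, and take any $\Sigma\in\mathcal F$. Let $X_{st}\in\mathcal C_{st}$ be nearest to $g_{st}$. Since $\langle J,X_{st}\rangle=0$ and $\|\operatorname{sign}g_{st}\|=K$,
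$$\sum_{st}\langle\theta_{st},X_{st}\rangle\ge\frac12\sum_{st}\big(\|g_{st}\|_1-K\|g_{st}-X_{st}\|\big)\ge N/5 .$$
By admissibility, the uniform vectors $\mu_s$ and the matrices $\mu_{st}=(J-HX_{st})/K^2$ form a point of $\Lambda_\Sigma$. Its cost is at most $(1-H/5)|\mathcal E|\le-H|\mathcal E|/10$. □

**Theorem 2.** *Let $1\le m\le10^{-5}K$, and let $G$ satisfy $K|\mathcal E|\ge400\,m|\mathcal V|\ln K$. With probability at least $1-2e^{-N/400}$, the random energy on $G$ satisfies*
$$LB_\Sigma(\theta)\le-c\,\frac{K^2}{m^2}\,|\mathcal E|$$
*simultaneously for all families $\Sigma$ of width at most $m$.*

*Proof.* Every such family is contained in a product $\prod_sO_s$, where each $O_s$ has at most $m$ orders. By Statement 2 it suffices to treat these products. Their number is at most $(K!)^{m|\mathcal V|}\le e^{N/400}$. Fix one of them and an edge $st$. We construct an admissible set.

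Put $T=K/(2800m)$ and $\rho(I)=w(I)/T$. Call a dyadic interval *light* if $\rho(I)\le1$ and *heavy* otherwise. By Lemma 2(a), the chains at one node contain at most $Kx/200$ intervals with $\rho(I)\le x$. So each node has at most $K/200$ light intervals, and
$$\sum_{I\text{ heavy}}\rho(I)^{-2}=\int_1^\infty\frac{2}{x^3}\,\#\{I\mid1<\rho(I)\le x\}\,dx\le\frac K{100}.\tag{6}$$

Let $W$ be the space of matrices $X$ with zero row and column sums such that $\mathbf 1_I^{\mathsf T}X=0$ for every light $I$ at $s$, and $X\mathbf 1_{I'}=0$ for every light $I'$ at $t$. Its codimension is at most $2K(K/200+1)\le K^2/50$. Let $\mathcal C$ consist of those $X\in W$ for which
$$|X(I\times I')|\le\rho(I)\rho(I')\sqrt{|I||I'|}\tag{7}$$
holds for all heavy $I$ at $s$ and heavy $I'$ at $t$.

The indicator of $I\times I'$ has norm $\sqrt{|I||I'|}$. Thus Lemma 3 and (6) give
$$\mathbb E\operatorname{dist}(g,\mathcal C)\le K/\sqrt{50}+2K/100<K/5 .$$

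If $I$ or $I'$ is light, the left side of (7) is zero. Hence (7) holds on $\mathcal C$ for all pairs of intervals. Splitting both sides of a corner rectangle by Lemma 2(b), we get
$$|X(A\times B)|\le\frac{7|A|}{T}\cdot\frac{7|B|}{T}.$$
So $\mathcal C$ is $H$-admissible with $H=(K/(19600m))^2\ge10$, and Lemma 4 applies. □

If $m\le K/(800\ln K)$, the condition on $G$ holds for every graph without isolated nodes, including a single edge. In that case LP-1 is exact, while the best choice of orders leaves (2) below even the trivial bound 0.

**Theorem 3.** *For $1\le m\le K/3$ we have $\gamma(K,m)=\Theta(K^2/m^2)$. Moreover, $\gamma(K,m)=0$ if and only if $m\ge K/2$.*

*Proof.* The upper bound is Statement 4. For $m\le10^{-5}K$, apply Theorem 2 to a sufficiently large complete graph. For $10^{-5}K<m\le K/3$, the ratio $K^2/m^2$ is bounded and Statement 6 gives $\gamma\ge1/6912$. The second claim follows from Statements 3 and 6. □

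## 8 Number of Subproblems

A family of size $M$ has width at most $M$, so Theorem 3 gives a gap of order at least $K^2/M^2$ for $M\le K/3$. However, such a family uses only $M$ pairs of orders on an edge. This leads to a stronger bound.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for $1\le M\le cK^2$ and $q=K^2/M$,*
$$\frac{c\,q}{\ln q}\le\beta(K,M)\le65\,q .$$
*More precisely, let $K|\mathcal E|\ge400\,M|\mathcal V|\ln K$. With probability at least $1-2e^{-N/400}$, the random energy on $G$ satisfies $LB_\Sigma(\theta)\le-c|\mathcal E|\,q/\ln q$ for all families of size at most $M$.*

*Proof.* The upper bound is Statement 4. For the lower bound put $y=q/196000$ and $T=y/(1+\ln y)$. For small enough $c$ we have $y\ge T\ge490$ and $K\ge2000$. Then
$$D:=196\,MT(1+\ln T)\le K^2/1000 .$$
There are at most $(K!)^{M|\mathcal V|}\le e^{N/400}$ families. Fix one of them and an edge. Every corner rectangle is a product of prefixes from one of at most $4M$ pairs of chains.

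Consider one pair of chains and $x\ge1$. By Lemma 2(a), the $j$-th smallest weight in a chain is at least $\max(1,j/7)$. So the number of pairs of dyadic intervals with $w(I)w(I')\le x$ is at most
$$\sum_{j\le7x}7x\min(1,7/j)\le49x(1+\ln x).$$
Put $\rho(I,I')=w(I)w(I')/T$. Over all the pairs of chains, at most $Dx(1+\ln x)$ pairs of intervals have $\rho\le x$. In particular at most $D$ have $\rho\le1$, and, as in (6),
$$\sum_{\rho(I,I')>1}\rho(I,I')^{-2}\le2D\int_1^\infty\frac{1+\ln x}{x^2}\,dx=4D .$$

Let $\mathcal C$ consist of the matrices with zero row and column sums that satisfy, for these pairs of intervals,
$$X(I\times I')=0\ \text{ if }\rho(I,I')\le1,\qquad |X(I\times I')|\le\rho(I,I')\sqrt{|I||I'|}\ \text{ otherwise.}$$
By Lemma 3,
$$\mathbb E\operatorname{dist}(g,\mathcal C)\le\sqrt{D+2K}+4\sqrt D\le(\sqrt2+4)K/\sqrt{1000}<K/5 .$$
By Lemma 2(b), every $X\in\mathcal C$ satisfies $|X(A\times B)|\le49|A||B|/T$ on corner rectangles. So $\mathcal C$ is $H$-admissible with $H=T/49\ge10$. Since $T\ge q/(196000\ln q)$, Lemma 4 gives the claim about the random energy. A sufficiently large complete graph then gives the bound on $\beta$. □

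Thus a bounded gap on all graphs requires $\Omega(K^2)$ subproblems, while $K(K-1)/2$ subproblems remove the gap altogether (Statement 3). The density condition in Theorem 4 cannot be dropped. The next statement shows that, for regular graphs, it is necessary up to a factor $O(\ln K)$.

**Statement 7.** If $G$ has maximum degree $\Delta$, then for every $\theta$ there is a family $\Sigma$ of size at most $(\Delta+1)K$ with $LB_\Sigma(\theta)=LB(\theta)$.

*Proof.* By duality for LP-1, there is $\theta'\ge0$ such that $\langle\mu,\theta\rangle=LB(\theta)+\langle\mu,\theta'\rangle$ for all signed labelings $\mu$. By Vizing's theorem (see [1]), the edges split into at most $\Delta+1$ matchings.

For each matching and each label $a$, choose an ordering as follows. On every edge $st$ of the matching, put $a$ first at $s$, and sort the labels $b$ at $t$ by decreasing $\theta'_{st}(a,b)$. Then $\sum_b\mu_{st}(a,b)\theta'_{st}(a,b)$ is a nonnegative combination of sums over corner rectangles $\{a\}\times B$. Hence $\langle\mu,\theta'\rangle\ge0$ on $\Lambda_\Sigma$. □

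**Corollary 1.** On a 4-connected grid with at least two nodes, $5K$ orderings chosen for the instance always attain LP-1. On the same grid there is an energy with 0-1 pairwise costs for which every family of at most $cK/\ln K$ orderings has $LB(\theta)-LB_\Sigma(\theta)\ge cK|\mathcal E|$.

*Proof.* The first claim is Statement 7. For the second, apply Theorem 4 with $M=\lfloor cK/\ln K\rfloor$; if $M=0$ there is nothing to prove. The hypotheses hold for small $c$, because $|\mathcal E|\ge|\mathcal V|/2$. Here $q\ge K\ln K$, so $q/\ln q\ge K/2$. □

We have not closed the logarithmic factors in this section. The constants in the lower bounds are not optimized, so those bounds describe the growth in $K$ rather than numerical gaps for small label sets.
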